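# A Short Proof of the Tight Bound on Reconstruction Advantage in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the noise of a differentially private (DP) mechanism requires knowing how much its output helps an attacker. Guerra-Balboa, Sauer, Arcolezi and Strufe measure this by the reconstruction advantage (RAD). Their main theorem bounds RAD for any given mechanism and auxiliary knowledge, and a second calculation shows that an explicit attack meets the bound.

This paper obtains both results from one identity, proved in three lines: the advantage of an attack is the integrated score of its guesses. The proof needs no distinction between discrete and continuous priors, no density for the attack, and no separate calculation for tightness. It also characterizes all optimal attacks and covers deterministic attacks on continuous domains.

## 1. Introduction

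Differential privacy [7] limits how much one record can change the output distribution of a mechanism. Its parameters do not say directly how well that record can be inferred. Noise calibration and auditing therefore depend on a further question: how much can the best attacker gain from a person's participation?

Guerra-Balboa et al. [9] answer it in terms of *reconstruction advantage*. An attacker sees an output $\theta$ and side information $x=a(z)$ about a target $z$, and tries to reconstruct $z$. Its advantage is the drop in its success probability when the target's record in the dataset is replaced by an independent sample. The main theorem of [9] is an auxiliary-dependent bound on this quantity, accompanied by an attack attaining it. The two proofs together take about twenty-five displayed steps.

We give a shorter proof, whose idea is already visible for finite spaces and a deterministic attack $A$. The pair $(\theta,z)$ has probability $p(\theta\mid z)\pi_z$ when the target participates, and $p(\theta)\pi_z$ when it is replaced. Subtracting, and grouping targets by their side information, gives

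$$
\eta\text{-RAD}(A)=\sum_{\theta,x}\ \sum_{\substack{z:\ a(z)=x\\ \ell(z,A(\theta,x))\le\eta}}\big(p(\theta\mid z)-p(\theta)\big)\pi_z .
$$

Each answer $A(\theta,x)$ occurs in exactly one term of the outer sum, so the answers can be optimized separately. This proves the bound and its tightness together. The general case needs only Fubini's theorem in addition.

The paper makes the following contributions:

- We prove the auxiliary-dependent bound of [9] at full strength, from an identity valid for every attack (Theorem 4.3).
- We read attack optimality off the same identity, together with its converse (Corollary 4.4).
- We prove the worst-case bound of [9] without a data-processing argument (Theorem 4.2).

No result of [9] is used in our proofs.

## 2. Background

This section fixes the model, which is that of [9]. All spaces are nonempty standard Borel spaces, and all given maps and kernels are measurable.

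### 2.1. Differential Privacy

Records lie in a space $\mathcal Z$ and follow a prior $\pi$. A mechanism $\mathcal M$ maps each dataset in $\mathcal Z^n$ to a distribution on $\Theta$. Two datasets are *neighbors* if they differ in at most one record.

**Definition 2.1.** The mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighbors $D,D'$ and all events $E$,

$$
\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta .
$$

Its *total variation* $\mathrm{TV}(\mathcal M)$ is the supremum of $\Pr[\mathcal M(D)\in E]-\Pr[\mathcal M(D')\in E]$ over the same $D,D',E$.

### 2.2. Differential Privacy and Attack Resilience

We work with the informed adversary of [3]. All records but one are fixed, and $P_z$ denotes the law of the output when the remaining record is $z$. Auxiliary knowledge is given by a map $a\colon\mathcal Z\to aux$.

An *attack* is a probability kernel $A(ds\mid\theta,x)$ from $\Theta\times aux$ to $\mathcal Z$. Given an error function $\ell\colon\mathcal Z^2\to\mathbb R_{\ge0}$ and a threshold $\eta$, the success of a guess $s$ against a target $z$ is recorded by

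$$
g(z,s)=\mathbf 1\{\ell(z,s)\le\eta\}.
$$

We always write the target first, so $\ell$ need not be symmetric.

The main theorem is stated in terms of output densities. For that theorem we assume that $P_z(d\theta)=p(\theta\mid z)\,\mu(d\theta)$, with $p$ jointly measurable and $\mu$ $\sigma$-finite. In [9], $\mu$ is counting or Lebesgue measure. We set

$$
p(\theta)=\int p(\theta\mid z)\,\pi(dz),\qquad w(\theta,z)=p(\theta\mid z)-p(\theta).
$$

Both terms of $w$ are probability densities with respect to $\mu\otimes\pi$, so

$$
\iint |w|\,d\pi\,d\mu\le2. \tag{1}
$$

### 2.3. Measure Theory Results

The statement of the main theorem integrates over the records that share their auxiliary knowledge. The following notation covers the different ways of doing so.

**Definition 2.2.** A *fiber decomposition* of $\pi$ consists of a $\sigma$-finite measure $\nu$ on $aux$ and a kernel of finite measures $\pi^x$ on $\mathcal Z$, with $\pi^x$ concentrated on $a^{-1}(x)$, such that for every $\pi$-integrable or nonnegative measurable $h$,

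$$
\int h\,d\pi=\int_{aux}\int h\,d\pi^x\,\nu(dx). \tag{2}
$$

In the usual threat models, such a decomposition is explicit:

| Setting | $\nu$ | $\pi^x$ |
|---|---|---|
| Countable $aux$, including no auxiliary knowledge | counting measure | $\pi$ restricted to $a^{-1}(x)$ |
| Membership inference, $a(z)=z$ | $\pi$ | point mass at $x$ |
| $z=(x,y)$ with density $\pi(x,y)$, and $a(z)=x$ | Lebesgue measure | $\pi(x,y)\,dy$ on the fiber |

**Remark 2.3.** In [9], the prior has a density $\pi_z$ with respect to a reference measure, which is disintegrated into $\nu$ and $(\mu_x)$. This is the case $\pi^x(dz)=\pi_z\,\mu_x(dz)$, up to a $\nu$-null set. For an arbitrary prior, one can take the law of $a(Z)$ and the conditional laws of $Z$ given $a(Z)$. These measures are needed to state the theorem. Our proof applies to any choice and uses only Definition 2.2.

## 3. Review of the Related Work

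We now locate the theorem in the literature and identify the ideas that our proof borrows.

**Bounds on attack risk.** Yeom et al. [16] studied membership and attribute advantage. Balle et al. [3] and Hayes et al. [11] bounded the probability of reconstruction under DP, and [10] is a precursor of RAD without target-specific knowledge. Kulynych et al. [13] and Swanberg et al. [15] give unified bounds in terms of privacy parameters and a baseline success rate. Those bounds do not determine the optimal RAD of a given mechanism. As in [13, Lemma 3.1], we summarize an attack by a $[0,1]$-valued function of the output and the target.

**Bayes-optimal attacks.** Optimizing a decision rule separately at each observation is the classical construction of a Bayes rule [4, Section 4.4]. It underlies the formula for posterior $g$-vulnerability [1], which Gonze et al. [8] apply to reconstruction under local DP. For membership inference, optimal strategies and their relation to total variation are studied in [14, 2]. We use this classical principle with the signed weight $w$ in place of a likelihood.

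**A note on the existing proof.** The closest work is [9], which contains the only earlier proof of the theorem known to us. It consists of three chains of calculations:

1. The first inserts the indicator that two sampled records differ. It then removes the indicator by separate arguments for discrete and continuous priors.
2. The second represents the attack by a density, passes to fibers, and bounds an average by a maximum.
3. The third recomputes the advantage for the uniform density on the set of best guesses.

Our proof shares the passage to fibers and the comparison of an average with a maximum. A density form of our identity also occurs as an intermediate line of the second chain. The simplification is to prove that identity directly for all kernels, before taking any inequality. Averaging out the replacement record at the start removes the first chain and its case distinction. The third chain becomes the equality case of the bound. Dispensing with attack densities also closes a gap, since attacks with a density can be far from optimal (Example 4.5).

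## 4. Reconstruction Advantage

We first recall the metric and prove the worst-case bound. We then prove the main theorem and deduce which attacks attain it.

**Definition 4.1** ($\eta$-RAD [9])**.** For independent $Z,Z'\sim\pi$,

$$
\eta\text{-RAD}(A)=\Pr_{\theta\sim P_Z}\big[\ell(Z,A(\theta,a(Z)))\le\eta\big]-\Pr_{\theta\sim P_{Z'}}\big[\ell(Z,A(\theta,a(Z)))\le\eta\big].
$$

Let $u(\theta,z)=\int g(z,s)\,A(ds\mid\theta,a(z))\in[0,1]$ be the probability of success against the target $z$ on the output $\theta$. In this notation, the definition reads

$$
\eta\text{-RAD}(A)=\mathbb E_{Z,Z'}\int u(\theta,Z)\,(P_Z-P_{Z'})(d\theta). \tag{3}
$$

The worst-case bound follows directly. It needs no densities and is not used in the proof of the main theorem.

**Theorem 4.2** (Worst-case bound [9])**.** *Let $\kappa_\pi=\Pr[Z=Z']$. If $\mathcal M$ is $(\varepsilon,\delta)$-DP, then every attack satisfies*

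$$
\eta\text{-RAD}(A)\le\mathrm{TV}(\mathcal M)(1-\kappa_\pi)\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}(1-\kappa_\pi).
$$

*Proof.* The integral in (3) equals $\int_0^1(P_Z-P_{Z'})(\{\theta:u(\theta,Z)>t\})\,dt$. It is at most $\mathrm{TV}(\mathcal M)$ and vanishes when $Z=Z'$. This gives the first inequality.

The second is standard [12]. Let $\alpha,\beta$ be the probabilities of one event under two neighbors. Adding $\alpha\le e^\varepsilon\beta+\delta$ and $1-\beta\le e^\varepsilon(1-\alpha)+\delta$ yields $(e^\varepsilon+1)(\alpha-\beta)\le e^\varepsilon-1+2\delta$. ∎

For the main theorem, fix output densities and a fiber decomposition. Define the *score* of a guess $s$ at the observation $(\theta,x)$, and the best score there, by

$$
W(\theta,x,s)=\int g(z,s)\,w(\theta,z)\,\pi^x(dz),\qquad V(\theta,x)=\sup_{s\in\mathcal Z}W(\theta,x,s).
$$

Both are bounded in absolute value by $N(\theta,x)=\int|w(\theta,z)|\,\pi^x(dz)$, and $\iint N\,d\nu\,d\mu\le2$ by (1) and (2). On the null set where $N=\infty$, we redefine $W$, $V$ and $N$ to be zero.

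**Theorem 4.3** (Auxiliary-dependent bound [9])**.** *Every attack satisfies*

$$
\eta\text{-RAD}(A)=\int_\Theta\int_{aux}\mathbb E_{s\sim A(\theta,x)}\big[W(\theta,x,s)\big]\,\nu(dx)\,\mu(d\theta), \tag{4}
$$

*and consequently*

$$
\eta\text{-RAD}(A)\le B:=\int_\Theta\int_{aux}V(\theta,x)\,\nu(dx)\,\mu(d\theta). \tag{5}
$$

*Proof.* We have

$$
\begin{aligned}
\eta\text{-RAD}(A)
&=\int_\Theta\int_{\mathcal Z}u(\theta,z)\,w(\theta,z)\,\pi(dz)\,\mu(d\theta)\\
&=\int_\Theta\int_{aux}\left[\iint g(z,s)\,w(\theta,z)\,A(ds\mid\theta,x)\,\pi^x(dz)\right]\nu(dx)\,\mu(d\theta)\\
&=\int_\Theta\int_{aux}\left[\int W(\theta,x,s)\,A(ds\mid\theta,x)\right]\nu(dx)\,\mu(d\theta).
\end{aligned}
$$

The first line is (3) with $Z'$ averaged out, which turns $p(\theta\mid Z')$ into $p(\theta)$. The second applies (2) and uses that $a(z)=x$ on the fiber. The law of the guess then no longer involves $z$, so the third line integrates over $z$ first. Every integrand is dominated by $|w|$, so (1) justifies Fubini's theorem throughout. This proves (4), and $W\le V$ gives (5). ∎

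To recover the notation of [9], write $S^x_\eta(s)=\{z:a(z)=x,\ \ell(z,s)\le\eta\}$ and use the decomposition in Remark 2.3. Then (5) is the general bound stated there:

$$
\eta\text{-RAD}(A)\le\int_\Theta\int_{aux}\ \sup_{s\in\mathcal Z}\left(\int_{S^x_\eta(s)}w(\theta,z)\,\pi_z\,\mu_x(dz)\right)\nu(dx)\,\mu(d\theta).
$$

Counting measures give its discrete form:

$$
\eta\text{-RAD}(A)\le\sum_{\theta\in\Theta}\ \sum_{x\in aux}\ \sup_{s\in\mathcal Z}\ \sum_{z\in S^x_\eta(s)}w(\theta,z)\,\pi_z .
$$

In [9] the suprema are written as maxima, and $V$ is tacitly taken to be measurable. The proof above needs neither property. It exhibits the advantage as the integral of a measurable function below $V$, so (5) holds even with a lower integral. In fact, $V$ is always measurable for the completed measure. This is clear for countable $\mathcal Z$, and Appendix A treats the general case.

Identity (4) also shows what an attacker should do.

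> **Algorithm 1: Optimal attack [9].**
> *Input:* an output $\theta$ and auxiliary knowledge $x$.
> *Output:* a guess in $\arg\max_s W(\theta,x,s)$, chosen by any measurable rule, deterministic or randomized.

**Corollary 4.4** (Attack optimality)**.** *Algorithm 1 has advantage $B$, so it is optimal and (5) is tight. Conversely, an attack with advantage $B$ outputs a maximizer of $W(\theta,x,\cdot)$ with probability one, for $(\mu\otimes\nu)$-almost every $(\theta,x)$.*

*Proof.* For Algorithm 1, the expectation in (4) equals $V(\theta,x)$. For any attack, (4) expresses $B-\eta\text{-RAD}(A)$ as the integral of the nonnegative function $V-W$ against $A(ds\mid\theta,x)\,\nu(dx)\,\mu(d\theta)$. That integral vanishes only if $W=V$ almost everywhere for this measure. ∎

The next example shows why attacks without a density must be included.

**Example 4.5** (Membership inference on a continuous domain)**.** Let $\pi$ be uniform on $[0,1]$, with $a(z)=z$, $\ell(z,s)=|z-s|$ and $\eta=0$. The mechanism reports the bit $b(z)=\mathbf 1\{z>1/2\}$ with probability $r\in(1/2,1)$ and flips it otherwise.

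Here $p(\theta)=1/2$. Thus $w(\theta,z)$ equals $r-1/2$ if $\theta=b(z)$, and $1/2-r$ otherwise. The score is

$$
W(\theta,x,s)=\mathbf 1\{s=x\}\,w(\theta,x),
$$

so $B=r-1/2$. An optimal attack returns $x$ when $\theta=b(x)$ and a different point otherwise.

In contrast, every attack with a Lebesgue density has advantage zero, because it hits the target with probability zero. Moreover, when $\theta=b(x)$, the set of best guesses is the single point $x$, which carries no uniform Lebesgue density. The optimality calculation of [9], as written, does not apply to this example, whereas Corollary 4.4 does.

## 5. Conclusion

Reconstruction advantage splits into one term for each observation available to the attacker, and each term depends only on the guess made at that observation. Recording this fact as an identity proves the main bound of [9], shows that their attack attains it, and identifies every other optimal attack. The same three lines serve for discrete, continuous and mixed priors, and for all randomized attacks.

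## Appendix A. Additional Proofs and Remarks

Algorithm 1 presupposes, here as in [9], that best guesses exist and can be chosen measurably. For finite $\mathcal Z$, one simply takes the first maximizer in a fixed order. This appendix examines the presupposition on general spaces, which [9] does not discuss. It is not needed for the bound or for the optimality of Algorithm 1.

We use the following selection theorem ([6]; see also [5, Proposition 7.50]). *Let $Y$ and $\mathcal Z$ be nonempty standard Borel spaces, let $f\colon Y\times\mathcal Z\to\mathbb R$ be bounded and Borel, and let $t>0$. There is a universally measurable $\varphi\colon Y\to\mathcal Z$ such that $f(y,\varphi(y))\ge\sup_s f(y,s)-t$ for all $y$, and $\varphi(y)$ is a maximizer whenever one exists.*

**Proposition A.1.** *The function $V$ is universally measurable, and $\sup_A\eta\text{-RAD}(A)=B$. Some attack attains $B$ if and only if $W(\theta,x,\cdot)$ has a maximizer for almost every $(\theta,x)$.*

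*Proof.* Write $y=(\theta,x)$ and apply the selection theorem to $f=W/N$, with $0/0=0$. This gives a map $\varphi_t$ satisfying

$$
V(y)-tN(y)\le W(y,\varphi_t(y))\le V(y).
$$

Letting $t\to0$ along a sequence shows that $V$ is universally measurable. Since $\mu\otimes\nu$ is $\sigma$-finite, $\varphi_t$ agrees almost everywhere with a Borel map, which is a deterministic attack. By (4), its advantage is at least $B-2t$, and it equals $B$ if maximizers exist almost everywhere. The converse is part of Corollary 4.4. ∎

**Example A.2** (Best guesses need not exist)**.** Let $\mathcal Z=\{1,2,\dots\}$ and $\pi_z=2^{-z}$, with no auxiliary knowledge and $\eta=1$. Let $\ell$ be the metric in which each even number is at distance $1$ from every larger odd number, and all other distinct pairs are at distance $2$. The mechanism reports the parity of $z$ correctly with probability $r\in(1/2,1)$.

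On the output "even", $w$ is positive on even records and negative on odd ones. An odd guess $s$ succeeds exactly on $s$ and the even numbers below it. As $s\to\infty$, its score tends to $\sum_{z\text{ even}}w(\theta,z)\pi_z$. Every guess misses some even record, so every score is strictly below this limit. By Proposition A.1, attacks approach $B$ but none attains it. Thus, when the maxima written in [9] do not exist, the bound remains tight as a supremum.
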